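\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{\Large On the Limits of Periodic Approximation in Infinite-Horizon\\ Sensor Scheduling with Correlated or Singular Noise}
\author{Claude}
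\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how far the noise hypotheses of infinite-horizon sensor scheduling can be relaxed. For a detectable family of sensors and a positive definite initial covariance, the optimal average cost is shown to be independent of that covariance, and to be approached by periodic schedules, in three cases: the process noise is nondegenerate given each measurement noise, each measurement noise is nondegenerate given the process noise, or no mode on the unit circle is excited by noise. Outside these cases the theory can fail completely. For every binary sequence, a three-dimensional system is constructed, with three sensors and correlated noises of identity covariance, whose unique optimal schedule from the identity initial covariance follows that sequence after the first step. Every schedule with a different tail is worse by an arbitrarily large prescribed factor. With rational data in dimension five, the same can be true of every computable schedule. Finally, in the third case above, the error of the best periodic schedule can decay arbitrarily slowly with the period.
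\end{abstract}

\section{Introduction}

In sensor scheduling, one of several sensors is read at each time step, and the readings are passed to a Kalman filter. Over an infinite horizon there are uncountably many schedules, so design methods rely on structural results that narrow the search.

Zhao, Zhang, Hu, Abate and Tomlin~\cite{Zhao} established three such results for the average-per-stage cost. The optimal cost and schedules do not depend on the initial covariance, periodic schedules approximate the optimal cost to any accuracy, and the average costs of an optimal schedule converge. Their process and measurement noises are independent and have positive definite covariances.

The closest related work falls into three groups. (i) Mo, Garone and Sinopoli~\cite{Mo} prove independence and periodic approximation for schedules of finite average cost, and Asghar, Jawaid and Smith~\cite{Asghar} characterize when a bounded schedule exists. (ii) Wu and Arapostathis~\cite{Wu} and Hmedi, Carroll and Arapostathis~\cite{Hmedi} obtain an optimal cost independent of the initial covariance by dynamic programming, for the corresponding control problem. (iii) For a single sensor, singular process noise is covered by the theory of nonstabilizable Riccati equations~\cite{Chan,deSouza}. To our knowledge, the works in the first two groups all take the measurement noise to be nonsingular and independent of the process noise. In~\cite{Hmedi} the independence is described as mainly a simplification. For a single sensor it is one, since correlation can be absorbed into the system matrix~\cite{AM}.

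This paper allows an arbitrary joint Gaussian law for the two noises. We first extend the three results to positive definite initial covariances under detectability and any one of three weak conditions (Theorem~\ref{thm:pos}). No weaker condition on the noise law alone, or on the system matrix alone, would suffice (Proposition~\ref{prop:exact}).

The main result is an example which satisfies every hypothesis of~\cite{Zhao} except the independence of the noises, and in which \emph{any} prescribed binary sequence is the tail of the unique optimal schedule (Theorem~\ref{thm:any}). In this example and its variants all three results of~\cite{Zhao} fail, and no countable class of schedules approximates the optimal cost within any factor. The same happens with independent noises when both covariances are singular. Optimal sensing patterns need not be periodic even in scalar problems~\cite{Dance}; the new feature here is that periodic schedules do not come close. A second example shows that the extended approximation theorem admits no rate of convergence (Theorem~\ref{thm:slow}).

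Section~\ref{sec:prob} states the problem. Section~\ref{sec:ric} develops the required properties of the Riccati recursion. The theorems and constructions are in Section~\ref{sec:main}, and Section~\ref{sec:con} discusses their scope.

\textbf{Notation:} The cone of positive semidefinite $n\times n$ matrices is $\cA$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $S^\dagger$ for the pseudoinverse, and $\Pi_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Schedules are concatenated by juxtaposition, and $\tau^\infty$ is the periodic repetition of a finite schedule $\tau$. The letter $c$ denotes positive constants that do not depend on time indices.

\section{Problem Formulation}\label{sec:prob}

Let $\M$ be a finite set of sensors, and consider
\begin{align}
x(t+1)&=Ax(t)+w(t), & w(t)&=Be(t),\nonumber\\
y_i(t)&=C_ix(t)+v_i(t), & v_i(t)&=D_ie(t),\quad i\in\M. \label{eq:sys}
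\end{align}
Here $x(t)\in\R^n$, $x(0)$ is zero-mean Gaussian with covariance $\phi\in\cA$, and $e(t)$ is a standard Gaussian white noise independent of $x(0)$. The noise covariances are $\Phi^w=BB^T$ and $\Phi_i^v=D_iD_i^T$. The model of~\cite{Zhao} corresponds to $\Phi^w\succ0$, $\Phi^v_i\succ0$ and $BD_i^T=0$.

A schedule $\sigma\in\M^\infty$ produces the outputs $y(t)=y_{\sigma(t)}(t)$. Let $\Sigma_t^\sigma(\phi)$ be the covariance of $x(t)$ given $y(0),\dots,y(t-1)$, and put
\[
\bar J_N(\sigma;\phi)=\frac1N\sum_{t=1}^N\tr\Sigma^\sigma_t(\phi),\qquad
\bar J_\infty=\limsup_{N\to\infty}\bar J_N .
\]
We call $\bar J_\infty(\sigma;\phi)$ the \emph{cost} of $\sigma$. As in~\cite{Zhao}, $\sigma$ is \emph{feasible} for $\phi$ if $\Sigma_t^\sigma(\phi)$ is bounded in $t$.

\begin{assumption}\label{ass:det}
The pair $(A,C)$ is detectable, where $C$ is obtained by stacking all the $C_i$.
\end{assumption}

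For the model of~\cite{Zhao}, this is equivalent to the existence of a feasible schedule~\cite{Asghar}. It remains sufficient for~\eqref{eq:sys}, by Lemma~\ref{lem:close} below.

\begin{problem}
Given $\phi\in\cA$, find
\[
\bar V^*(\phi)=\inf\{\bar J_\infty(\sigma;\phi):\ \sigma\text{ is feasible for }\phi\}.
\]
\end{problem}

A feasible schedule attaining the infimum is \emph{optimal} for $\phi$. Let $\cR$ be the range of $[B,AB,\dots,A^{n-1}B]$. We consider three conditions:
\begin{itemize}
\item[] (H1)\ \ $\cov(w(t)\mid v_i(t))\succ0$ for all $i\in\M$;
\item[] (H2)\ \ $\cov(v_i(t)\mid w(t))\succ0$ for all $i\in\M$;
\item[] (H3)\ \ the restriction of $A$ to $\cR$ has no eigenvalue of modulus one.
\end{itemize}
For independent noises, (H1) reads $\Phi^w\succ0$ and (H2) reads $\Phi^v_i\succ0$. In general they mean, respectively, that
\begin{equation}
|q^TB-g^TD_i|\ge c|q|\quad\text{and}\quad |q^TB-g^TD_i|\ge c|g| \label{eq:H}
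\end{equation}
for all $i$ and all vectors $q,g$. Once $\Phi^w$ may be singular, singular initial covariances must be excluded, as the following example shows.

\begin{example}
(Singular Initial Covariance) Let $A$ be twice the planar rotation by $\theta$, with $\theta/\pi$ irrational. Let $B=0$, $C_1=[1,\ 0]$, $C_2=[0,\ 1]$ and $\Phi_i^v=1$, so that (H2) and (H3) hold. For $\phi=\mathrm{diag}\{1,0\}$ we have $\Sigma_t^\sigma=q_tq_t^T/h_t$, where $q_t=(\cos t\theta,\sin t\theta)^T$, $h_0=1$ and
\[
h_{t+1}=(h_t+|C_{\sigma(t)}q_t|^2)/4\le1 .
\]
Choosing the larger value of $|C_iq_t|$ at each step is feasible and maximizes every $h_t$. By Weyl's equidistribution theorem, a periodic schedule has $|C_{\sigma(t)}q_t|^2\le1/4$ on a set of times of density $1/3$. At those times $h_{t+1}$ is at least $1/8$ below its maximum. Hence every periodic schedule costs at least $\bar V^*(\phi)+1/24$.
\end{example}

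\section{The Riccati Mapping under General Noise}\label{sec:ric}

The covariances satisfy $\Sigma^\sigma_{t+1}=\rho_{\sigma(t)}(\Sigma^\sigma_t)$, where
\begin{gather*}
\rho_i(P)=APA^T+BB^T-LSL^T,\\
S=C_iPC_i^T+D_iD_i^T,\qquad L=(APC_i^T+BD_i^T)S^\dagger .
\end{gather*}
For every gain $L'$,
\begin{multline}
\rho_i(P)\preceq(A-L'C_i)P(A-L'C_i)^T\\ +(B-L'D_i)(B-L'D_i)^T, \label{eq:gain}
\end{multline}
with equality at $L'=L$. It follows that $\rho_i$ is monotone, concave, and continuous along decreasing sequences.

Fix $\sigma$ and $\phi$. Write $P_t=\Sigma_t^\sigma(\phi)$, and let $L_t,S_t$ be the corresponding values of $L,S$. Define $E_t=B-L_tD_{\sigma(t)}$, $G_{t,t}=I$ and
\[
G_{t,s}=(A-L_{t-1}C_{\sigma(t-1)})\cdots(A-L_sC_{\sigma(s)}),\quad s<t .
\]
Iterating~\eqref{eq:gain} with the gains $L_t$ gives
\begin{gather}
P_t=G_{t,0}\phi G_{t,0}^T+\sum_{s=1}^tG_{t,s}E_{s-1}E_{s-1}^TG_{t,s}^T,\label{eq:dec}\\
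\Sigma_t^\sigma(\psi)\preceq P_t+G_{t,0}\psi G_{t,0}^T,\qquad \psi\in\cA.\label{eq:cmp}
\end{gather}
The argument of~\cite{Zhao} rests on an exponential decay estimate, which is no longer available. We use instead the fact that late innovations carry little information about $x(0)$.

\begin{lem}\label{lem:inn}
Let $X_t=G_{t,0}\phi$. There is a sequence $a_t\to0$ such that
\[
\|X_{t+1}-AX_t\|^2+\|C_{\sigma(t)}X_t\|^2\le a_t(1+\|P_t\|).
\]
\end{lem}
\begin{IEEEproof}
The prediction error $\tilde x(t)$ is $G_{t,0}x(0)$ plus a function of the noise, so $X_t=\E[\tilde x(t)x(0)^T]$. The innovations $\nu(t)=C_{\sigma(t)}\tilde x(t)+D_{\sigma(t)}e(t)$ are independent, and
\[
\E[\nu(t)x(0)^T]=C_{\sigma(t)}X_t,\quad
\E[L_t\nu(t)x(0)^T]=AX_t-X_{t+1}.
\]
In both expectations $x(0)$ may be replaced by $m(t)=\E[x(0)\mid\nu(t)]$. Bessel's inequality gives $\sum_t\E|m(t)|^2\le\tr\phi$. The covariances of $\nu(t)$ and $L_t\nu(t)$ are $S_t$ and $L_tS_tL_t^T\preceq AP_tA^T+BB^T$. The Cauchy--Schwarz inequality now gives the claim with $a_t=c\,\E|m(t)|^2$.
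\end{IEEEproof}

Two elementary facts will also be needed.

\textbf{(F1)} If $f_t\ge0$ and the averages $\frac1N\sum_{t=1}^Nf_t$ have limit inferior $\alpha<\infty$, then they tend to $\alpha$ along an infinite set of $N$ on which $f_N\le\alpha+1$. Indeed, take $N'$ with average below $\alpha+\frac12$, and let $N\le N'$ be the last index with $f_N\le\alpha+1$. Passing from $N'$ to $N$ does not increase the average, and $N\ge N'/(2\alpha+2)$.

\textbf{(F2)} If $F$ has no eigenvalue of modulus one, then all finite sequences of matrices of a given size satisfy
\[
\sum_{t=0}^N\|Y_t\|^2\le c\Big(\|Y_0\|^2+\|Y_N\|^2+\sum_{t=0}^{N-1}\|Y_{t+1}-FY_t\|^2\Big).
\]
To see this, solve forward on the stable subspace and backward on the unstable one, and apply Young's convolution inequality.

Let $\cE$ be the real invariant subspace of $A$ associated with the eigenvalues off the unit circle, and put $\cH=\cR+\cE$. This subspace is $A$-invariant and contains the range of $B$. If $P$ has range in $\cH$, then so do $L$ and $\rho_i(P)$. Hence every $G_{t,s}$ maps $\cH$ into itself when $\phi$ has range in $\cH$.

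\begin{lem}\label{lem:forget}
(Forgetting on Average) Suppose that one of (H1)--(H3) holds. Let $\phi=\lambda\Pi_\cH$ with $\lambda>0$, let $\alpha=\liminf_N\bar J_N(\sigma;\phi)$ be finite, and put $\epsilon_t=\|G_{t,0}\Pi_\cH\|^2$. Then for every $K\ge0$,
\[
\liminf_{N\to\infty}\frac1N\sum_{t=1}^N(\tr P_t+K\epsilon_t)=\alpha .
\]
\end{lem}
\begin{IEEEproof}
Let $\cN$ be the infinite set given by (F1) for $f_t=\tr P_t$. It suffices to show that $\sum_{t\le N}\epsilon_t=o(N)$ along $\cN$. Note that $\epsilon_t\le\|P_t\|/\lambda$ by~\eqref{eq:dec}, so $\epsilon_t$ is bounded on $\cN$.

Under (H3) we have $\cH=\cE$. Applying (F2) to $X_t=\lambda G_{t,0}\Pi_\cH$ and using Lemma~\ref{lem:inn}, we obtain along $\cN$
\[
\sum_{t\le N}\epsilon_t\le c\Big(1+\epsilon_N+\sum_{t<N}a_t(1+\|P_t\|)\Big)=o(N).
\]

Under (H1) or (H2) we claim that
\begin{equation}
\sum_{s=n}^t\|G_{t,s}\Pi_\cH\|^2\le c(1+\|P_t\|). \label{eq:back}
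\end{equation}
Call a family $Z_{t,s}$ \emph{summable} if $\sum_{s\le t}\|Z_{t,s}\|^2\le c(1+\|P_t\|)$. By~\eqref{eq:dec}, $G_{t,s}E_{s-1}$ is summable over $s\ge1$. Under (H1), the first inequality in~\eqref{eq:H}, applied row by row, gives~\eqref{eq:back}.

Under (H2), the second inequality shows that $G_{t,s}L_{s-1}$ is summable. Therefore so are $G_{t,s}B$ and
\begin{equation}
G_{t,s}A-G_{t,s-1}=G_{t,s}L_{s-1}C_{\sigma(s-1)} . \label{eq:adj}
\end{equation}
By~\eqref{eq:adj} and induction on $j$, $G_{t,s}A^jB$ is summable over $s>j$. This handles the subspace $\cR$. Next, let the columns of $U$ be an orthonormal basis of $\cE$, with $AU=UF$. Apply (F2), with the matrix $F^T$, to $Y_j=(G_{t,t-j}U)^T$ for $0\le j\le t$. Since $\|Y_0\|\le1$ and $\|Y_t\|^2\le\epsilon_t$, identity~\eqref{eq:adj} shows that $G_{t,s}U$ is summable. This proves~\eqref{eq:back}.

Finally, $\epsilon_t\le\|G_{t,s}\Pi_\cH\|^2\epsilon_s$ for $s\le t$. Summing over $s\in\cN\cap[n,t]$ gives
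\[
\epsilon_t\cdot\#(\cN\cap[n,t])\le c(1+\|P_t\|).
\]
Thus $\epsilon_t=o(1+\|P_t\|)$, which implies the required estimate.
\end{IEEEproof}

The remaining modes, those of $\R^n/\cH$, are noise-free and lie on the unit circle. A general schedule need not forget them, but a suitable periodic one learns them exactly in the limit. The next proof combines a detecting block of the kind used in~\cite{Asghar} with the classical approach to a Riccati equation from above~\cite{Chan,deSouza}.

\begin{lem}\label{lem:close}
(Closing Block) Under Assumption~\ref{ass:det} there is a finite schedule $u$ with the following property. For every finite schedule $\tau$ and every $\psi\in\cA$, the schedule $\pi=(\tau u)^\infty$ is feasible for $\psi$. Moreover, if $l$ is the length of $\tau u$, there is $\bar P\in\cA$ with range in $\cH$ such that
\[
\Sigma_l^\pi(\bar P)=\bar P,\qquad \bar J_\infty(\pi;\psi)\le\bar J_l(\pi;\bar P).
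\]
\end{lem}
\begin{IEEEproof}
Let $\cU$ be the invariant subspace of $A$ for the eigenvalues of modulus at least one. For $u$ of length $m\ge1$, let $O$ be obtained by stacking $C_{u(j)}A^j$, $0\le j<m$. If $Oq=0$ for a nonzero $q\in\cU$, then $A^mq\ne0$, and detectability gives $i\in\M$ and $j<n$ with $C_iA^{m+j}q\neq0$. Appending $n$ copies of $i$ to $u$ then reduces the dimension of $\cU\cap\ker O$. We may therefore fix $u$ so that $O$ is injective on $\cU$.

Choose $W$ with range in $\cU$ such that $WO=A^m$ on $\cU$, and put $\Gamma=(A^m-WO)A^{l-m}$. This matrix vanishes on $\cU$ and acts as $A^l$ on $\R^n/\cU$, so it is stable. Estimating $x(l)$ by $W$ times the last $m$ outputs shows that
\begin{equation}
\Sigma_l^\pi(P)\preceq\Gamma P\Gamma^T+Q \label{eq:lin}
\end{equation}
for some $Q\in\cA$ independent of $P$. Let $Z=\Gamma Z\Gamma^T+Q+I$, and take $\kappa\ge1$ with $\psi\preceq\kappa Z$. Then $\Sigma_l^\pi(\kappa Z)\preceq\kappa Z$, so the iterates of $\kappa Z$ under $\Sigma_l^\pi$ decrease to a fixed point $\bar P$. Feasibility and the cost bound follow from monotonicity and continuity along decreasing sequences.

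To locate the range of $\bar P$, apply Lemma~\ref{lem:inn} to $\pi$ started at $\bar P$. It gives $X_{t+1}-AX_t\to0$ and $OX_{kl+l-m}\to0$ as $k\to\infty$. Hence $X_{(k+1)l}-\Gamma X_{kl}\to0$, and so $X_{kl}\to0$. If $\cH\neq\R^n$, let $T$ have full row rank and kernel $\cH$. Then $TB=0$ and $TA=A_cT$, where all eigenvalues of $A_c$ have modulus one. Thus $Tx(t)=A_c^tTx(0)$, and for $t=kl$,
\[
A_c^{-t}\,T\bar PT^T=A_c^{-t}\,T\,\E[x(t)\tilde x(t)^T]\,T^T=TX_t^TT^T\to0 .
\]
The powers of $A_c^{-l}$ drive no nonzero vector to zero, so $T\bar PT^T=0$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Periodic Approximation under Weak Noise Conditions}

As in~\cite{Zhao}, the periodic schedule below consists of a long initial segment followed by a fixed block. The bound is one-sided, which is the direction needed for optimization.

\begin{thm}\label{thm:pos}
Suppose that Assumption~\ref{ass:det} and at least one of (H1)--(H3) hold.
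\begin{enumerate}
\item For every $\phi\succ0$, $\delta>0$ and $\sigma\in\M^\infty$, feasible or not, there is a periodic schedule $\pi$ which, for all $\psi\in\cA$, is feasible and satisfies
\[
\bar J_\infty(\pi;\psi)\le\liminf_{N\to\infty}\bar J_N(\sigma;\phi)+\delta .
\]
\item The optimal cost and the set of optimal schedules are the same for all $\phi\succ0$.
\item If $\sigma$ is optimal for $\phi\succ0$, then $\bar J_N(\sigma;\phi)$ converges.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For part 1 we may assume that the limit inferior is finite. Replace $\phi$ by the smaller matrix $\lambda_{\min}(\phi)\Pi_\cH$, and let $P_t,\epsilon_t,\alpha$ be as in Lemma~\ref{lem:forget}. Let $u$, of length $m$, be the block of Lemma~\ref{lem:close}. Choose $\gamma\ge1$ such that $\|\Sigma_j^u(P)\|\le\gamma(1+\|P\|)$ for all $j\le m$ and $P\in\cA$. Put
\[
K=2n\gamma(\alpha+2),\qquad f_t=\tr P_t+K\epsilon_t .
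\]
By Lemma~\ref{lem:forget} and (F1), the averages of $f_t$ tend to $\alpha$ along an infinite set of $N$ with $f_N\le\alpha+1$. For such an $N$, let $\tau$ be the first $N$ steps of $\sigma$, and take $\pi$ and $\bar P$ from Lemma~\ref{lem:close}. Since $\bar P$ has range in $\cH$, inequality~\eqref{eq:cmp} gives
\[
\Sigma^\pi_t(\bar P)\preceq P_t+\epsilon_t\|\bar P\|I,\qquad t\le N .
\]
Consequently
\[
\|\bar P\|\le\gamma(1+\|P_N\|+\epsilon_N\|\bar P\|)\le\gamma(\alpha+2)+\tfrac12\|\bar P\|,
\]
that is, $n\|\bar P\|\le K$. The trace of $\Sigma_t^\pi(\bar P)$ is thus at most $f_t$ for $t\le N$, and at most $K$ in the remaining $m$ steps. Hence, for every $\psi$,
\[
\bar J_\infty(\pi;\psi)\le\frac{f_1+\dots+f_N+mK}{N+m}.
\]
The right-hand side tends to $\alpha$, which proves part 1.

Part 1 shows that $\bar V^*$ has a common value $V$ at all $\phi\succ0$, and that $\liminf_N\bar J_N(\sigma;\phi)\ge V$ for every $\sigma$ and every $\phi\succ0$. This gives part 3. Now let $\sigma$ be optimal for $\phi\succ0$, and let $\psi\succ0$. Write $\phi=s\psi+(1-s)\psi'$ with $s\in(0,1)$ and $\psi'\succ0$. By concavity,
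\[
s\Sigma_t^\sigma(\psi)+(1-s)\Sigma^\sigma_t(\psi')\preceq\Sigma_t^\sigma(\phi).
\]
So $\sigma$ is feasible for $\psi$, and $s\bar J_\infty(\sigma;\psi)\le V-(1-s)V$. Thus $\sigma$ is optimal for $\psi$.
\end{IEEEproof}

\subsection{Exactness of the Conditions}

Among conditions on the system matrix alone, or on the noise law alone, Theorem~\ref{thm:pos} cannot be improved.

\begin{prop}\label{prop:exact}
Consider only systems satisfying Assumption~\ref{ass:det}.
\begin{enumerate}
\item Fix $A$. The conclusions of Theorem~\ref{thm:pos} hold for all noises and sensors if and only if $A$ has no eigenvalue of modulus one.
\item Fix $B$ and $(D_i)_{i\in\M}$, with at least two sensors. The conclusions hold for all $A$ and $(C_i)_{i\in\M}$ if and only if $B=0$, or (H1) holds, or (H2) holds.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Sufficiency is contained in Theorem~\ref{thm:pos}, since $B=0$ implies (H3). For necessity we make $\bar V^*(\kappa I)$ depend on $\kappa>0$.

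For part 1, let $\Pi$ be the orthogonal projector onto the span of the real and imaginary parts of an eigenvector whose eigenvalue has modulus one. Take $\Phi^w=I$, $y_1=A(I-\Pi)x+w$ and $y_2=x+v_2$, with $v_2$ independent of $w$. Under sensor 1, $x(t+1)=A\Pi x(t)+y_1(t)$. The matrices $(A\Pi)^t=A^t\Pi$ are bounded, so $\bar V^*(\kappa I)\le c\kappa$. On the other hand, sensor 2 always leaves a covariance $\succeq I\succeq\Pi$, and $t$ uses of sensor 1 map $\Pi$ to $A^t\Pi(A^t)^T$, whose trace is at least one. Hence $\bar V^*(I)\ge1$.

For part 2, suppose that $B\ne0$ and that (H1) and (H2) both fail. We renumber the sensors as convenient, and set $C_i=0$ unless stated otherwise.

\textbf{Case (i):} $q^TB=g^TD_1\ne0$ for some unit vector $q$ and some $g$. Take $A=qq^T$ and $C_2=hq^T$, with $h\neq0$. Put $b=B^Tq$, and let $p$ be the error variance of $z=q^Tx$, which obeys $z(t+1)=z(t)+b^Te(t)$. Sensor 1 leaves $p$ unchanged, and no sensor other than 2 can decrease it. Using sensor 1 throughout gives
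\[
\bar V^*(\kappa I)\le\kappa+\beta,\qquad \beta=\tr\cov((I-qq^T)w\mid v_1).
\]
If $D_i=0$ for all $i\ne1$, these sensors reveal nothing about the current $w$ and leave $p\ge|b|^2$. Then $\bar V^*(\kappa I)\ge\beta+\min\{\kappa,|b|^2\}$, and we are done.

Otherwise let $D_2\neq0$, and let $\Pi$ project orthogonally onto its row space. Choose a unit vector $h_0$ in that space with $b^Th_0=-|\Pi b|$, and put $h=\varepsilon D_2h_0$. Sensor 2 then observes $\Pi e+\varepsilon h_0z$, and so maps $p$ to
\[
\frac{(1+\varepsilon|\Pi b|)^2p}{1+\varepsilon^2p}+|b-\Pi b|^2 .
\]
Fix $\kappa>1+\beta$. As $b\ne0$, this map preserves $[\kappa,\infty)$ for small $\varepsilon>0$. Hence $\bar V^*(\kappa I)\ge\kappa>\bar V^*(I)$.

\textbf{Case (ii):} $q^TB=g^TD_i$ holds only when both sides vanish. The failure of (H1) and (H2) then gives a unit vector $q$ with $q^TB=0$, and $g\ne0$ with $g^TD_1=0$. Let $\hat q$ be a unit vector in the range of $B$. Then $\hat q\perp q$ and $c_0=\min_i\cov(\hat q^Tw\mid v_i)>0$. For $K\ge1$ take
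\[
A=q(q+K\hat q)^T,\qquad C_1=g\hat q^T,\qquad C_2=gq^T .
\]
The coordinates $z=q^Tx$ and $\hat z=\hat q^Tx$ obey $z(t+1)=z(t)+K\hat z(t)$ and $\hat z(t+1)=\hat q^Tw(t)$. Sensor 1 reveals $\hat z$, so $\bar V^*(\kappa I)\le\kappa(1+K^2)+\tr\Phi^w$.

Now let $\kappa=K^2c_0$. If only sensor 1 is used before time $t$, then $z(0)$ is unobserved. Otherwise let $s<t$ be the last time at which another sensor is used. The part of $\hat z(s)$ independent of $v_{\sigma(s-1)}(s-1)$, or all of $\hat z(0)$ if $s=0$, is independent of the outputs before $t$ and enters $z(t)$ with coefficient $K$. In both situations the error variance of $z(t)$ is at least $K^2c_0$. It remains to choose $K$ with $K^2c_0>\tr\Phi^w$.
\end{IEEEproof}

\subsection{Every Sequence Is an Optimal Schedule}

We now show how badly periodic approximation can fail without (H1)--(H3). The plant is a double integrator with position $z$ and velocity $b$, together with an auxiliary state $a$. Sensors $1,\dots,M$ measure the increments of $z$ and $b$, the latter with a decaying bias. Sensor 0 measures the velocity, also with a bias, but misses one increment of the position. It must therefore be used at least once, and only finitely often. After its last use the biases must cancel exactly, and this determines the rest of the schedule.

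Let $\M=\{0,1,\dots,M\}$ and $a\in\R^d$, with first coordinate $a_1$. The data are numbers $r\ge10$ and $\xi$, a vector $f\in\R^d$ with first entry 1, row vectors $\ell_i$, and diagonal matrices $F_i$, for $1\le i\le M$. The diagonal entries of $F_i$ lie in $(0,\frac1{10}]$, and the first equals $\frac1{10}$. With $w=(w_1,w_2,w_3)$ and $\eta$ independent standard white noises, and $+$ marking the next time step, set
\begin{gather}
z^+=z+b+w_1,\qquad b^+=b+w_2,\qquad a^+=w_3,\nonumber\\
y_0=\begin{bmatrix}z/r+\eta\\ b-\xi a_1/10+w_2\\ -fa_1/10+w_3\end{bmatrix},\qquad
y_i=\begin{bmatrix}w_1\\ \ell_ia+w_2\\ -F_ia+w_3\end{bmatrix}. \label{eq:ex}
\end{gather}
Here $\Phi^w=I$, $\Phi^v_i=I$ for all $i\in\M$, and sensor 0 alone is detectable. For $\omega=\omega_1\omega_2\cdots\in\{1,\dots,M\}^\infty$ define
\[
\val(\omega)=\sum_{k\ge1}\ell_{\omega_k}F_{\omega_{k-1}}\cdots F_{\omega_1}f,\qquad
\Omega=\{\omega:\val(\omega)=\xi\}.
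\]
A schedule \emph{ends with} $0\omega$ if it equals $\tau0\omega$ for some finite, possibly empty, $\tau$.

\begin{lem}\label{lem:ex}
Consider~\eqref{eq:ex} with $\phi\succ0$.
\begin{enumerate}
\item If $\omega\in\Omega$, then $\Sigma_t^{0\omega}(\phi)$ is bounded uniformly in $t$ and $r$.
\item If $\sigma$ uses sensor 0 infinitely often, then $\liminf_t\tr\Sigma^\sigma_t(\phi)>r$.
\item If $\sigma$ uses sensor 0 finitely often and does not end with $0\omega$ for any $\omega\in\Omega$, then $\tr\Sigma^\sigma_t(\phi)\to\infty$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Use~\eqref{eq:ex} to express the measured components of $w$ through the outputs. Then $x(t)$ is a linear function of earlier outputs plus a vector $x^\circ(t)=(z^\circ,b^\circ,a^\circ)$, where $x^\circ(0)=x(0)$ and one step maps $x^\circ$ to
\begin{equation}
\begin{aligned}
&(z^\circ+b^\circ+w_1,\ \xi a_1^\circ/10,\ fa_1^\circ/10)&&\text{under sensor }0,\\
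&(z^\circ+b^\circ,\ b^\circ-\ell_ia^\circ,\ F_ia^\circ)&&\text{under sensor }i\ge1 .
\end{aligned}\label{eq:red}
\end{equation}
Subtracting functions of earlier outputs does not change conditional covariances. We may therefore replace $x$ by $x^\circ$, both as the quantity to be estimated and in the outputs.

Both $b^\circ(t)$ and $a^\circ(t)$ are linear in $(b(0),a(0))$. Moreover, $a_1^\circ(t)=10^{-t}a_1(0)$, and all coefficients of $a^\circ(t)$ are $O(10^{-t})$. If sensor 0 is last used at time $T$ and is followed by $\omega$, then
\begin{equation}
b^\circ(t)\to10^{-T-1}(\xi-\val(\omega))\,a_1(0) \label{eq:lim}
\end{equation}
at a geometric rate. If sensor 0 is never used, $b^\circ(t)$ tends to $b(0)$ plus a function of $a(0)$.

In part 1 the limit~\eqref{eq:lim} is zero. Hence the unconditional covariance of $x^\circ(t)$ is bounded, and it does not involve $r$.

For part 2, reveal $b(0)$ and $a(0)$ to the estimator, which cannot increase its error. The error variance $p$ of $z^\circ$ is then unchanged by the sensors $i\ge1$, while sensor 0 maps it to
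\begin{equation}
\chi(p)=1+\frac{r^2p}{r^2+p}. \label{eq:chi}
\end{equation}
The iterates of $\chi$ converge monotonically to the positive root $p_*$ of $p^2-p=r^2$, and $r<p_*<r+1$.

For part 3, let $\zeta$ collect $x(0)$ and the finitely many $w_1(s)$ with $\sigma(s)=0$. Each output is a linear function of $\zeta$ plus its own independent standard noise, and the coefficients of these functions are $O(10^{-t})$. The total information matrix is therefore finite, and the conditional covariance of $\zeta$ stays above $cI$. Since $b^\circ(t)$ tends to a nonzero functional of $\zeta$, the coefficient vector of $z^\circ(t)$ grows linearly in $t$. Its conditional variance thus tends to infinity.
\end{IEEEproof}

The next theorem is the main result of this paper.

\begin{thm}\label{thm:any}
(Arbitrary Optimal Schedules) For every $\omega\in\{1,2\}^\infty$ and $r\ge10$ there is a system~\eqref{eq:sys} with $n=3$, $\M=\{0,1,2\}$, $\Phi^w=\Phi_i^v=I$ and $C_0$ invertible, such that:
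\begin{enumerate}
\item $0\omega$ is the unique optimal schedule for $\phi=I$, and $\bar V^*(I)<3$;
\item for every $\phi\succ0$, every schedule that does not end with $0\omega$ costs more than $r$;
\item $\bar V^*(r^2I)>r$, and $0\omega$ is not optimal for $\phi=r^2I$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
In~\eqref{eq:ex} take $M=2$, $d=1$, $f=1$, $F_i=1/10$ and $\ell_i=i/10$, and let $\xi$ have the decimal expansion $0.\omega_1\omega_2\cdots$. Then $\val$ reads a sequence as a decimal expansion, so $\Omega=\{\omega\}$. Part 2 follows from Lemma~\ref{lem:ex}. The rest takes three steps.

\textbf{Step (i):} Let $\phi=I$ and $\sigma=0\omega$. For $t\ge1$, recursion~\eqref{eq:red} gives $b^\circ(t)=\frac1{10}\sum_{k\ge t}\omega_k10^{-k}a(0)$. Therefore
\[
z^\circ(t)=z(0)+b(0)+w_1(0)+\kappa_ta(0),\qquad 0\le\kappa_t\le2/81 .
\]
Estimate $z^\circ(t)$ by half the second component of $y(0)$. The error is
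\[
z(0)+w_1(0)+\tfrac12(b(0)-w_2(0))+(\kappa_t+\xi/20)a(0),
\]
whose variance is below $2.51$. Since $b^\circ$ and $a^\circ$ tend to zero,
\begin{equation}
\limsup_{t\to\infty}\tr\Sigma_t^{0\omega}(I)<2.6 . \label{eq:up}
\end{equation}

\textbf{Step (ii):} We show that every $\sigma\ne0\omega$ satisfies
\begin{equation}
\liminf_{t\to\infty}\tr\Sigma^\sigma_t(I)\ge2.9 , \label{eq:low}
\end{equation}
which together with~\eqref{eq:up} proves part 1. By Lemma~\ref{lem:ex}, we may assume that $\sigma=\tau0\omega$, where $\tau$ has length $T\ge1$.

If $\tau$ contains a 0, reveal $b(0)$ and $a(0)$. By~\eqref{eq:chi}, the variance of $z^\circ$ is eventually at least $\chi(\chi(1))>2.9$.

If $\tau$ contains no 0, reveal $z(0)$ and $a(0)$. For $t>T$ the unknown part of $z^\circ(t)$ is then $(T+1)b(0)+w_1(T)$. No output involves $w_1(T)$. Only $y(T)$ involves $b(0)$, with coefficients $T/r$ and $1$. The variance is therefore
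\[
1+\frac{(T+1)^2}{2+T^2/r^2}\ge2.9 .
\]

\textbf{Step (iii):} Let $\phi=r^2I$. Revealing $b(0)$ and $a(0)$ shows that every schedule costs at least $p_*>r$, and that $0\omega$ costs at least $\chi(r^2)=1+r^2/2$. Under the constant schedule $0^\infty$, both $b^\circ$ and $a^\circ$ decay geometrically. The steady-state filter for a random walk, applied to $z^\circ$, then achieves the cost $p_*<1+r^2/2$. This proves part 3.
\end{IEEEproof}

In particular, every periodic schedule loses a factor of at least $r/3$ for $\phi=I$. So does, almost surely, every stationary random schedule, such as the independent selection of~\cite{Gupta}. Indeed, such a schedule uses sensor 0 either never or infinitely often. The construction has several further consequences.

\begin{cor}\label{cor:cons}
Let $\phi=I$ and $K\ge1$. For each statement below there is a system with $\Phi^w=\Phi^v_i=I$ and a detectable sensor for which it holds.
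\begin{enumerate}
\item ($n=3$) Every member of a prescribed countable subset of $\{0,1,2\}^\infty$ costs more than $K\bar V^*(I)$.
\item ($n=4$) The optimal schedule is unique, and its average costs $\bar J_N$ do not converge.
\item ($n=4$) Some schedule with unbounded covariance costs less than $\bar V^*(I)/K$.
\item ($n=5$) All system matrices are rational, and every computable schedule costs more than $K\bar V^*(I)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Take $r\ge\max\{10,3K\}$ in parts 1--3. For part 1, choose $\omega$ so that no member of the set ends with $0\omega$.

For parts 2 and 3, add to the system of Theorem~\ref{thm:any} an independent state $q^+=\lambda q+w_4$. Sensors 0 and 2 receive the extra output $\lambda q+w_4$, and sensor 1 receives an independent standard noise. The error variance $p$ of $q$ is reset to zero by sensors 0 and 2, and is mapped to $\lambda^2p+1$ by sensor 1.

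For part 2 let $\lambda=0$, so that $\bar J_N$ increases by the frequency of sensor 1 in the first $N$ steps. Choose $\omega$ for which this frequency has limit inferior 0 and limit superior 1. By~\eqref{eq:up}, $0\omega$ costs less than $3.6$. By~\eqref{eq:low} and Lemma~\ref{lem:ex}, every other schedule costs at least $3.9$. For $0\omega$ we have $\liminf\bar J_N<2.6$, whereas $\limsup\bar J_N\ge\chi(1)+1>2.9$.

For part 3 let $\lambda=1$, and let $\omega_j=1$ exactly when $2^k\le j<2^k+k$ for some $k\ge1$. Under any schedule ending with $0\omega$, the variance of $q$ is unbounded, but its sum up to time $N$ is $O(\log^3N)$. Thus $0\omega$ costs less than 3. By Lemma~\ref{lem:ex}, every feasible schedule uses sensor 0 infinitely often, so $\bar V^*(I)\ge r$.

For part 4 we use the textbook simulation of a Turing machine by a Post correspondence system~\cite[Sec.~5.2]{Sipser}, and the encoding of words as numbers from~\cite{Paterson}. There is an infinite decidable binary tree with no computable infinite path~\cite{Kleene}. Take a nondeterministic machine that guesses a path bit by bit, halts upon leaving the tree, and never moves off the left end of its tape. It has infinite runs, none of which is computable.

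With start state $q_0$ and blank $\square$, let $(\mathsf g_0,\mathsf h_0)=(\#,\#q_0\square\#)$. Let the pairs $(\mathsf g_i,\mathsf h_i)$, $1\le i\le M$, be $(\#,\square\#)$ together with the following, where $s,s',s''$ are tape symbols:
\begin{itemize}
\item $(s,s)$ for each $s$;
\item $(qs,s'q')$ for each right move $(q,s)\to(q',s')$;
\item $(s''qs,q's''s')$ for each left move $(q,s)\to(q',s')$ and each $s''$.
\end{itemize}
In any match, while the $\mathsf g$-words spell one configuration and its closing $\#$, the $\mathsf h$-words spell a successor configuration with one more blank. Hence the equation
\begin{equation}
\mathsf g_0\mathsf g_{\omega_1}\mathsf g_{\omega_2}\cdots=\mathsf h_0\mathsf h_{\omega_1}\mathsf h_{\omega_2}\cdots \label{eq:pcp}
\end{equation}
has a solution for each infinite run, and each solution spells an infinite run. So solutions exist, and none is computable.

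Recode the letters by distinct words of equal length over the digits $\{1,2\}$, and write $|\mathsf g|$ for length. In~\eqref{eq:ex} take $d=3$ and
\begin{gather*}
F_i=\mathrm{diag}\{10^{-1},10^{-|\mathsf g_i|},10^{-|\mathsf h_i|}\},\quad
\ell_i=[0,\ 0.\mathsf g_i,\ -0.\mathsf h_i],\\
f=(1,10^{-|\mathsf g_0|},10^{-|\mathsf h_0|})^T,\qquad \xi=0.\mathsf h_0-0.\mathsf g_0 .
\end{gather*}
Then $\val(\omega)-\xi$ is the difference of the two sides of~\eqref{eq:pcp}, read as decimal expansions. Thus $\Omega$ is the solution set of~\eqref{eq:pcp}. By Lemma~\ref{lem:ex}, $\bar V^*(I)$ is bounded independently of $r$, while every computable schedule costs more than $r$. Take $r$ to be a large integer.
\end{IEEEproof}

Example~1 of~\cite{Zhao} shows that an unbounded schedule can match the best bounded one. Part 3 shows that, with correlated noise, it can be arbitrarily better.

\begin{rem}\label{rem:aug}
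Correlation can be traded for singularity. In each system of this subsection, take $(x(t),w(t))$ as the state, with initial covariance $\mathrm{diag}\{\phi,I\}$. The new process and measurement noises are independent, and both have singular covariances. Detectability is preserved, and every cost increases by exactly $n$. So the same failures occur with independent noises in twice the dimension. By Theorem~\ref{thm:pos}, either one of the two positivity hypotheses of~\cite{Zhao} prevents them.
\end{rem}

\begin{rem}
The gap in Theorem~\ref{thm:any} requires a sufficiently informative prior. Under Assumption~\ref{ass:det} alone, let $Z$ be the matrix in the proof of Lemma~\ref{lem:close} for empty $\tau$, and let $\sigma$ be feasible for some $\phi\succeq2Z$. By~\eqref{eq:lin}, a fixed number of copies of $u$ brings every $\Sigma_N^\sigma(\phi)$ below $\phi$. Repeating the first $N$ steps of $\sigma$, followed by these copies, then costs at most $\bar J_N(\sigma;\phi)+O(1/N)$.
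\end{rem}

\subsection{Absence of a Convergence Rate}

Under (H3) periodic schedules do approach the optimal cost, but no bound on the required period holds in general, even for $A=0$. The construction uses rare near-cancellations in matrix products, a mechanism familiar from the lower spectral radius~\cite{BM}.

\begin{thm}\label{thm:slow}
For every positive sequence $\delta_N\to0$ there is a system~\eqref{eq:sys} with $n=3$, three sensors, $A=0$ and $\Phi^w=\Phi^v_i=I$, with the following property. For every $\phi\succ0$ and all sufficiently large $N$, every periodic schedule of period at most $N$ costs at least $\bar V^*(\phi)+\delta_N$.
\end{thm}
\begin{IEEEproof}
We may assume that $\delta_N$ is nonincreasing. Put $k_0=1$ and
\[
\mu_j=\max\{100,\lfloor1/(2\delta_{k_j})\rfloor\},\quad k_{j+1}=\mu_jk_j,\quad \xi=\sum_{j\ge0}2^{-k_j}.
\]
Then $\mu_j$ is nondecreasing and unbounded, and $\frac12<\xi<1$. Let
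\[
F_0=4\begin{bmatrix}0&1\\0&\xi\end{bmatrix},\quad
F_1=4\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad
F_2=4\begin{bmatrix}1&0\\-1&2\end{bmatrix},
\]
all of norm below 10. The state is $(a,q)\in\R^2\times\R$, with $a^+=w_1$ and $q^+=w_2$. Sensor $i$ outputs $w_1-F_ia$, together with $w_2$ if $i=0$ and an independent standard noise otherwise. Each use of sensor 1 or 2 thus adds 1 to the next trace through $q$. The covariance of $a$ evolves by
\begin{equation}
P\mapsto F_iPF_i^T(I+F_iPF_i^T)^{-1}. \label{eq:ma}
\end{equation}
A \emph{block} consists of $k\ge0$ uses of sensors 1 and 2, followed by one use of sensor 0. The matrix product of a block multiplies the vector $(1,\xi)^T$ by
\begin{equation}
4^{k+1}(2^k\xi-m)\neq0, \label{eq:mult}
\end{equation}
where the choice of sensors selects an arbitrary integer $0\le m<2^k$. From the first use of sensor 0 onward, $P$ has rank one, and its range after each block is spanned by $(1,\xi)^T$.

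\textbf{Step (i):} We show that $\bar V^*(\phi)=0$. Consider the period made of $k_j$ uses of sensors 1 and 2, with $m=\lfloor2^{k_j}\xi\rfloor$, followed by $h=\lceil k_{j+1}/4\rceil$ uses of sensor 0. Its multiplier is positive and at most $4^{k_j+h}2^{k_j-k_{j+1}+1}<1$. The right-hand side of~\eqref{eq:ma} is at most $F_iPF_i^T$, so the covariance of $a$ tends to zero. The cost is therefore $k_j/(k_j+h)\le4/\mu_j$, which tends to zero.

\textbf{Step (ii):} We show that
\begin{equation}
|2^k\xi-m|\ge2^{-1-\mu_jk},\qquad 0\le k<k_{j+1},\ \ 0\le m<2^k. \label{eq:dio}
\end{equation}
For $k=0$ this says $\xi\ge\frac12$. Otherwise $k_i\le k<k_{i+1}$ for some $i\le j$, and the fractional part of $2^k\xi$ lies between $2^{-k_{i+1}}$ and $3/4$. Since $k_{i+1}=\mu_ik_i\le\mu_jk$, inequality~\eqref{eq:dio} follows.

\textbf{Step (iii):} Let $k_j<N\le k_{j+1}$. Consider a schedule of period $l\le N$ in which sensors 1 and 2 have total frequency $\theta$. Its cost is at least $\theta$. Suppose that $\theta<1/(2\mu_j)$. Up to a cyclic shift, a period consists of at most $l$ blocks. By~\eqref{eq:mult} and~\eqref{eq:dio}, its multiplier has modulus at least
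\[
4^l\,2^{-l-\mu_j\theta l}\ge2^{l/2}.
\]
After the first use of sensor 0, let $p_t\in(0,1)$ be the nonzero eigenvalue of the covariance of $a$. Let $g_t\in(0,10)$ be the factor by which $F_{\sigma(t)}$ stretches its range. By~\eqref{eq:ma}, $p_{t+1}=g_t^2p_t/(1+g_t^2p_t)$, and hence
\[
100\,p_t\ge\ln g_t^2+\ln p_t-\ln p_{t+1}.
\]
The long-run average of $\ln g_t^2$ is at least $\ln2$, and $\ln p_t<0$. Summing over $t$ shows that the cost is at least $(\ln2)/100>1/(2\mu_j)$.

Thus the cost is at least $1/(2\mu_j)$ whatever the value of $\theta$. For large $j$ this is at least $\delta_{k_j}\ge\delta_N$.
\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:con}

For detectable sensor families and positive definite initial covariances, the results of~\cite{Zhao} on optimal schedules survive under any one of (H1)--(H3). If all three conditions fail, no countable class can take the place of the periodic schedules, because any sequence can be forced as the tail of every near-optimal schedule. Under (H3) alone, periodic approximation holds but can be arbitrarily slow.

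The examples of Theorem~\ref{thm:any} depend on exact linear relations between the noises, and Theorem~\ref{thm:pos} shows that this is unavoidable. It also shows that such models cannot always be studied by regularization. Adding arbitrarily small independent noise to all outputs in Theorem~\ref{thm:any} restores (H2) and lowers the cost of no periodic schedule. The optimal cost $\bar V^*(I)$ then jumps from below 3 to at least $r$.

Proposition~\ref{prop:exact} treats conditions on the system matrix and on the noise law separately, and its necessity part concerns dependence on the initial covariance. We have not characterized the individual systems for which periodic approximation holds. It would be interesting to know whether that property is decidable for rational data.

\end{document}
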